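# Rotated Policy Gradient: The Trade-off Between Stability and Sample Efficiency in Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Off-policy reinforcement learning methods are valued for needing few samples, and on-policy methods for improving steadily. This paper determines how many samples steady improvement costs. Call a learner monotone if no update lowers its return in conditional expectation, in any environment. We show that every such learner obeys a trust region: when returns are noisy, the squared sizes of its mean updates, divided by the batch sizes, have expected sum at most 17 over its whole lifetime. Conversely, suppose the initial policy explores and provides some reward signal. Then any learner that uses $N$ episodes and moves its policy a total distance $\ell$ can be made exactly monotone with about $N+\ell\sqrt N$ episodes, whatever its critic and off-policy data. The method rotates an unbiased policy gradient by a right angle. This rate is optimal, because on some problems every fast learner has an oscillating learning curve. Up to logarithmic factors, a fully adaptive learner pays $N^{3/2}$ episodes in the worst case to improve in conditional expectation, and $N^2$ to improve at every update with high probability.

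## 1 Introduction

A reinforcement learning (RL) agent collects its own training data, so the policies it tries determine both how fast it learns and how well it performs along the way. On-policy gradient methods (Williams, 1992; Schulman et al., 2015) take small steps along unbiased estimates. Their returns tend to rise smoothly, but they need many episodes. Off-policy methods (Lillicrap et al., 2016) act on whatever a critic has extracted from past data. They often need fewer episodes, and their returns can swing widely.

Gu et al. (2017) proposed the interpolated policy gradient (IPG) to obtain both advantages. They bounded its bias, and showed that an idealized variant improves monotonically for every critic and every off-policy distribution. That variant needs exact advantages at all states, so it does not address sample efficiency. The question behind their work therefore remains: can an efficient learner be given the stability of an on-policy method and stay efficient, or is some instability the price of speed?

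We show that the answer depends on how far the learner needs to move its policy. A monotone learner can travel a mean distance of only $O(\sqrt T)$ in $T$ episodes. A new update rule, the rotated policy gradient, follows the path of any other learner at this speed, and its expected effect on the return is exactly zero in every environment. For a trust-region method with $K$ updates, KL radius $\kappa$ and batch size $n$, both results give the threshold $K\kappa\approx n$. We then construct problems on which no algorithm avoids the resulting cost. Table 1 summarizes the rates.

| Requirement on the learning curve | Episodes | When $K\asymp N$ |
|---|---|---|
| None | $N$ | $N$ |
| Monotone in conditional expectation | $\tilde\Theta(N+K\sqrt N)$ | $\tilde\Theta(N^{3/2})$ |
| Nondecreasing with high probability | $\tilde\Theta(N+K^{3/2}\sqrt N)$ | $\tilde\Theta(N^2)$ |

Table 1: Worst-case cost of matching a learner that uses $N$ episodes and $K$ successive policies. The parameters of Section 2.3 are taken to be $g=\Omega(1)$ and $L=O(\log N)$, as they are in the lower bounds.

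## 2 Preliminaries

Our method relies on the linearity of the return in the policy. We describe this structure first, and then the notions of stability and the learners to be stabilized.

### 2.1 Policies and Their Distance

An episode produces a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H,s_{H+1})$ and a return $R\in[0,1]$. An environment specifies the law of each state given the past, and the law of $R$ given $\tau$. It is the same in every episode and need not be Markov. We write $P_\pi$ for the law of $\tau$ under a policy $\pi$, and $J(\pi)=\mathbb E_\pi[R]$.

We identify a policy with the product of its action densities, $\pi(\tau)=\prod_h\pi(a_h|s_1,a_1,\dots,s_h)$. This is the sequence form (von Stengel, 1996), in which $P_\pi$ and $J(\pi)$ are linear. A convex combination of policies is executed by drawing one component at the start of the episode.

More generally, an affine combination of policies is a policy whenever it is pointwise nonnegative. Indeed, its prefix products $\sigma_h$ are nonnegative and satisfy $\int\sigma_h\,da_h=\sigma_{h-1}$ and $\sigma_0=1$, so the ratios $\sigma_h/\sigma_{h-1}$ are action densities.

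We measure steps by the Le Cam distance,

$$d(\pi,\pi')^2=\frac12\int\frac{(P_\pi-P_{\pi'})^2}{P_\pi+P_{\pi'}}. \tag{1}$$

It is within a constant factor of the Hellinger distance, and satisfies $D_{TV}\le d\le\min\{1,\sqrt{D_{KL}}\}$ for the trajectory laws.

### 2.2 Monotonic Improvement

A learner works in rounds. In round $i$ it runs a policy $\pi^{(i)}$ for a batch of $n_i$ episodes. Let $\mathcal F_i$ contain everything it has observed or drawn by the start of that round, including $\pi^{(i)}$ and $n_i$. We write $\pi_t$ for the policy of episode $t$.

The learner is *monotone in an environment* if, almost surely,

$$\mathbb E[J(\pi^{(i+1)})\mid\mathcal F_i]\ge J(\pi^{(i)})\quad\text{for all } i. \tag{2}$$

It is *monotone* if this holds in every environment. Eq. 2 permits no bias term and no failure event. The learner is *pathwise monotone* in an environment if $J(\pi_1)\le J(\pi_2)\le\cdots$ with probability at least $0.9$.

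### 2.3 Base Learners and the Initial Policy

An *$(N,K,\ell)$-learner* $\mathcal A$ collects at most $N$ episodes and uses at most $K\le N$ successive policies $\beta_1,\beta_2,\dots$. The last of these is its output $\beta_{\rm out}$. It may switch at any time, and it may use any critic, model or replay buffer.

With each policy it announces a radius $r_k\in(0,1]$, where $r_1=1$ and $\sum_kr_k\le\ell$. The radii are *valid* in an environment if $d(\beta_{k-1},\beta_k)\le r_k$, with $\beta_0=\pi_1$. Radius 1 is always valid, so one can always take $\ell=K$.

Our upper bounds start from a policy

$$\pi_1=\tfrac12G+\tfrac12B,\qquad g=|J(G)-J(B)|,\qquad \beta_k\le e^L\pi_1\ \text{ for all }k, \tag{3}$$

where $L\ge1$. The algorithm knows neither $g$ nor which of $G$ and $B$ is better. With $A$ actions, the uniform policy satisfies Eq. 3 for any $L\ge H\log A$, and it can be split according to any one action. Our bounds depend on $L$, whereas importance weights against $\pi_1$ can be as large as $e^L$.

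Some initial signal is unavoidable. Suppose all trajectories have mean return $1/2$, except for a set $U$ with return 0. By Eq. 2, a monotone learner visits $U$ within $T$ episodes with probability at most $TP_{\pi_1}(U)$. Until that visit, it behaves identically if $U$ has return 1.

## 3 Rotated Policy Gradient

The rotated policy gradient (RPG) runs $\mathcal A$ inside a slot that is drawn with a small probability $\nu$. When $\mathcal A$ changes its policy from $\beta_{k-1}$ to $\beta_k$, the slot moves gradually between them. The deployed policy is

$$\pi=pG+(\tfrac12-p)B+\nu S_x+Z,\qquad S_x=(1-x)\beta_{k-1}+x\beta_k, \tag{4}$$

where $Z$ is a remainder of total weight $\frac12-\nu$. The return is affine in $(x,p)$. Let $\mathbf 1_G,\mathbf 1_B,\mathbf 1_S$ indicate the component drawn in an episode. For $0<x<1$, the likelihood ratio estimates

$$\hat g=R\left(\frac{\mathbf 1_G}{p}-\frac{\mathbf 1_B}{\frac12-p}\right),\qquad \hat u=R\,\mathbf 1_S\,\frac{\beta_k(\tau)-\beta_{k-1}(\tau)}{S_x(\tau)} \tag{5}$$

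are unbiased for $\partial_pJ$ and $\partial_xJ$.

### 3.1 Rotating the Gradient

Gradient ascent would move $x$ along $\hat u$, and so would resist a policy that is informative but poor. RPG exchanges the two coordinates and flips one sign:

$$x\leftarrow x+\eta\,\hat g,\qquad p\leftarrow p-\eta\,\hat u,\qquad \eta=\lambda_k\,x(1-x). \tag{6}$$

In every environment, the expected change in return is

$$\eta\,(\partial_xJ\,\partial_pJ-\partial_pJ\,\partial_xJ)=0. \tag{7}$$

Yet if $G$ is better than $B$, then $x$ drifts toward 1 whatever the quality of $\beta_k$. The weight $p$ pays for a move to a worse policy, and it is refunded on a move to a better one. Only sampling noise accumulates from one move to the next.

---

**Algorithm 1** Rotated Policy Gradient

**input** $\mathcal A,N,K,\ell,G,B,L,\epsilon,\delta$. Put $\iota=\log\frac{10(N+K)}{\delta}$, $c=10^{-5}$ and $x_0=\frac{e^{-L}}{16K}$.

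1. **Test.** Run $\pi_1$. Let $\bar g_n$ be the average of $2R(\mathbf 1_G-\mathbf 1_B)$ over $n$ episodes, and let $e_n=\sqrt{8(\iota+2\log n)/n}$. Stop when $|\bar g_n|\ge3e_n$. Swap $G$ and $B$ if $\bar g_n<0$, and put $g_0=\min\{1,|\bar g_n|-e_n\}$.
2. Put $\nu=\min\{g_0/32,\ g_0^{3/2}\sqrt N/(\ell\sqrt L)\}$, $p=\frac14$ and $Z=(\frac12-\nu)\pi_1$.
3. **for** each policy $\beta_k$ announced by $\mathcal A$:
   - Put $\lambda_k=\frac{cg_0}{\iota}\min\{1,\frac{g_0}{\nu\ell r_k}\}$.
   - Set $x\leftarrow x_0$ and $Z\leftarrow Z-\nu x_0(\beta_k-\beta_{k-1})$.
   - **Move.** While $x<1-x_0$, run one episode and apply Eq. 6. If $|p-\frac14|>\frac18$, abort and keep the current policy forever.
   - Set $Z\leftarrow Z-\nu(1-x)(\beta_k-\beta_{k-1})$ and $x\leftarrow1$.
   - **Hold.** Unless $\beta_k$ is the output, keep the policy fixed. Give $\mathcal A$ each episode in which the slot is drawn, until it announces its next policy.
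4. **Commit.** Write the policy as $y\beta_{\rm out}+(1-y)\pi_{\rm rest}$ with $y=\nu$, and put $\alpha=\epsilon\nu/(4\iota)$. After each episode, set $y\leftarrow y+\alpha R(\mathbf 1_{\beta_{\rm out}}-y)$. Once $y\ge1-\epsilon$, keep the policy forever.

---

### 3.2 Relationship to Interpolated Policy Gradient

IPG adds an off-policy gradient to an on-policy gradient, so errors in the critic become bias in the update. In RPG, the critic and the off-policy data act only through the targets $\beta_k$. Every update is computed from the current episode, and Eq. 7 holds for any target. A poor critic can therefore lead to a poor output from $\mathcal A$, but it cannot violate Eq. 2. In particular, $\mathcal A$ may be IPG itself, with any setting of its parameters.

## 4 Theoretical Analysis

We first show that monotone learners must move slowly, and that RPG moves at the permitted speed. We then prove lower bounds for all algorithms. The proofs are in the Appendix. The notation $\tilde O$ hides factors polylogarithmic in $N,L,1/g$ and $1/\delta$.

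### 4.1 Trust Regions Are Necessary

Let $\bar\pi^{(i+1)}=\mathbb E[\pi^{(i+1)}\mid\mathcal F_i]$ be the policy after the mean update.

**Theorem 1.** *Let the state and action sets be finite. In every environment whose returns are Bernoulli with means $\mu(\tau)\in[\frac14,\frac34]$, every monotone learner satisfies*

$$\mathbb E\sum_{i=1}^\infty\frac{d(\pi^{(i)},\bar\pi^{(i+1)})^2}{n_i}\le17.$$

The constant is independent of the horizon, the state space and the form of the learner. By Cauchy–Schwarz, the mean updates of the rounds completed within $T$ episodes have expected total length at most $\sqrt{17T}$. Trust regions are usually introduced to control the error of a surrogate objective. Theorem 1 shows that monotonicity itself forces one, even though $J$ is exactly linear here.

### 4.2 Trust Regions Are Sufficient

**Theorem 2.** *Let $\mathcal A$ be an $(N,K,\ell)$-learner satisfying Eq. 3, let $\epsilon,\delta\in(0,\frac12]$, and let $N\ge\epsilon^{-2}$. Algorithm 1 is monotone, with batch size one. In any environment where $g>0$ and the radii are valid, with probability at least $1-\delta$,*

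$$J(\pi_t)\ge J(\beta_{\rm out})-\epsilon\quad\text{for all}\quad t\ge T=\tilde O\left(\frac Ng+\frac{\ell\sqrt{LN}}{g^{3/2}}+\frac{KL}{g^2}\right),$$

*where $\beta_{\rm out}$ is distributed as the output of $\mathcal A$ run on its own.*

Suppose $\mathcal A$ makes $K$ updates with batches of $n$ episodes, and each update has trajectory KL divergence at most $\kappa$. Then $N=Kn$ and $\ell\le1+K\sqrt\kappa$. For fixed $g$ and $L$, Theorem 2 gives

$$T=\tilde O\Big(N\big(1+\sqrt{K\kappa/n}\,\big)\Big).$$

Exact monotonicity thus costs only logarithmic factors when $K\kappa\le n$. In the other direction, Theorem 1 rules out $K$ mean updates of squared size $\kappa$ once $K\kappa>17n$.

### 4.3 Fast Learners Must Oscillate

Theorem 1 does not by itself bound sample complexity. A learner might solve the problem along a shorter path, or make large random moves with zero mean. The next result covers these possibilities, and places no stability requirement on the learner.

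Let $W_T(\zeta)$ be the number of swings of size $\zeta$ in the learning curve. It is the largest $j$ for which there are times $t_1<t_1'\le t_2<\dots\le t_j<t_j'\le T$ with $|J(\pi_{t_i'})-J(\pi_{t_i})|\ge\zeta$ for every $i$.

**Theorem 3.** *There is an absolute constant $c_0>0$ with the following property. For all $8\le K\le N/10$, there is a finite class $\mathcal E$ of MDPs with two actions, horizon $O(\log N)$ and optimal return 1 such that:*

*(i) One $(N,K,K)$-learner outputs an optimal policy with probability at least $0.9$ in every member of $\mathcal E$. The uniform policy satisfies Eq. 3 with $g\ge\frac14$ and $L=O(\log N)$.*

*(ii) Let $T\le N^2$. If a learner has $J(\pi_T)\ge\frac34$ with probability at least $\frac23$ in every member, then $T\ge c_0N$, and in some member*

$$\mathbb E\min\{W_T(\zeta),K\}\ge0.15K\qquad\text{for }\ \zeta=c_0\sqrt{KN}/T.$$

For example, when $K\asymp N$, every learner that succeeds in $O(N)$ episodes has, in some environment, $\Omega(N)$ swings of constant size in expectation.

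**Corollary 1.** *Suppose a learner has $J(\pi_T)\ge\frac34$ with probability at least $\frac23$ in every member of $\mathcal E$.*

*(a) If it is monotone in every member, then $T=\Omega(N+K\sqrt N)$. The same holds if it only satisfies $\mathbb E\sum_i\big(J(\pi^{(i)})-\mathbb E[J(\pi^{(i+1)})|\mathcal F_i]\big)^+\le1$ in every member.*

*(b) If it is pathwise monotone in every member, then $T=\Omega(N+K^{3/2}\sqrt N)$.*

Part (a) matches Theorem 2 with $\ell=K$, for any initial policy and any batch sizes. It also shows that the cost is not an artifact of demanding Eq. 2 exactly. It persists when the expected decreases may add up to the entire range of the return.

### 4.4 Improvement with High Probability

Part (b) is also tight.

**Theorem 4.** *Under the assumptions of Theorem 2, there is a learner starting from $\pi_1$ with the following property whenever $g>0$. With probability at least $1-\delta$, the sequence $J(\pi_t)$ is nondecreasing, and $J(\pi_t)\ge J(\beta_{\rm out})-\epsilon$ for all $t\ge\tilde O\big(g^{-4}(N+K^{3/2}\sqrt N)\big)$.*

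The extra factor $\sqrt K$ has a simple source. A learner that certifies each step pays for every estimation error in full, so the errors add up. In RPG they have mean zero and partly cancel.

## 5 Related Work

Monotonic improvement guarantees for policy search go back to Kakade & Langford (2002) and Schulman et al. (2015), and Gu et al. (2017) extended them to off-policy state sampling. Thomas et al. (2015) and Papini et al. (2022) certify individual updates from samples. Corollary 1(b) limits every method of this kind that certifies its whole run. Conservative exploration (Wu et al., 2016; Yang et al., 2022) compares cumulative performance with a fixed baseline, which allows the learning curve to oscillate.

Other work combines on- and off-policy data without constraining the learning curve. Zhou et al. (2023) keep the guarantee of natural policy gradient while exploiting offline data. Montenegro et al. (2025) show that trajectory reuse speeds up convergence to stationary points, and Paczolay et al. (2026) give oracle lower bounds for that task. Batched RL limits the number of policies directly. For instance, Zhang et al. (2022) obtain near-optimal tabular regret with $O(H+\log\log N)$ batches, which is well inside the range $K\le\sqrt N$ for large $N$.

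For bandits, Eq. 2 is the weak form of absolute expediency (Lakshmivarahan & Thathachar, 1973). Börgers et al. (2004) characterize absolutely expedient one-step rules, and Mei et al. (2023) use expected improvement to analyze the gradient bandit algorithm. Our commit step is the classical reward–inaction rule (Cross, 1973). The closest general reduction is that of Bousquet et al. (2022), who make any classification algorithm monotone in its expected error. There, the hypothesis has no effect on which data arrive. The costs in Table 1 come from the need to deploy a policy in order to learn from it.

Several ingredients are borrowed. Running an explorer with a small, geometrically growing probability is familiar from incentivized exploration (Mansour et al., 2015; Sellke & Slivkins, 2021). That a skew-symmetric gradient flow conserves its objective is the basic fact of Hamiltonian dynamics. A cost of squared length divided by time appears in finite-time thermodynamics (Salamon & Berry, 1983). The lower bounds use changes of measure in the style of Hammersley–Chapman–Robbins and Assouad, the latter on a pointer-chasing problem.

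## 6 Discussion

We have determined the worst-case cost of two forms of stability, up to logarithmic factors, in terms of the episodes and policy changes that a learner needs. Given an initial signal, a learner whose path has length $O(\sqrt N)$ can have off-policy efficiency and exact monotonicity together. Beyond that length, the two goals can conflict for every algorithm.

The results have limits. RPG deploys mixtures, which need not lie in a given network class, and its expected return stays flat until the commit step. We have not optimized the dependence on $g$ and $L$, or tested the method empirically. Theorem 1 concerns mean updates while Theorem 2 concerns realized ones, so they do not yet characterize the cost for each individual problem class. Such a characterization is a natural next step.

## References

Börgers, T., Morales, A., and Sarin, R. Expedient and monotone learning rules. *Econometrica*, 2004.

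Bousquet, O., Daniely, A., Kaplan, H., Mansour, Y., Moran, S., and Stemmer, U. Monotone learning. *COLT*, 2022.

Cross, J. A stochastic learning model of economic behavior. *Quarterly Journal of Economics*, 1973.

Gu, S., Lillicrap, T., Ghahramani, Z., Turner, R., Schölkopf, B., and Levine, S. Interpolated policy gradient: Merging on-policy and off-policy gradient estimation for deep reinforcement learning. *NIPS*, 2017.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.

Lakshmivarahan, S. and Thathachar, M. Absolutely expedient learning algorithms for stochastic automata. *IEEE Transactions on Systems, Man, and Cybernetics*, 1973.

Lillicrap, T., et al. Continuous control with deep reinforcement learning. *ICLR*, 2016.

Mansour, Y., Slivkins, A., and Syrgkanis, V. Bayesian incentive-compatible bandit exploration. *EC*, 2015.

Mei, J., Zhong, Z., Dai, B., Agarwal, A., Szepesvári, C., and Schuurmans, D. Stochastic gradient succeeds for bandits. *ICML*, 2023.

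Montenegro, A., Mansutti, F., Mussi, M., Papini, M., and Metelli, A. M. Reusing trajectories in policy gradients enables fast convergence. arXiv:2506.06178, 2025.

Paczolay, G., Papini, M., Metelli, A. M., Harmati, I., and Restelli, M. Sample complexity of variance-reduced policy gradient: Weaker assumptions and lower bounds. arXiv:2610.03165, 2026.

Papini, M., Pirotta, M., and Restelli, M. Smoothing policies and safe policy gradients. *Machine Learning*, 2022.

Salamon, P. and Berry, R. S. Thermodynamic length and dissipated availability. *Physical Review Letters*, 1983.

Schulman, J., Levine, S., Abbeel, P., Jordan, M., and Moritz, P. Trust region policy optimization. *ICML*, 2015.

Sellke, M. and Slivkins, A. The price of incentivizing exploration: A characterization via Thompson sampling and sample complexity. *EC*, 2021.

Thomas, P., Theocharous, G., and Ghavamzadeh, M. High confidence policy improvement. *ICML*, 2015.

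von Stengel, B. Efficient computation of behavior strategies. *Games and Economic Behavior*, 1996.

Williams, R. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 1992.

Wu, Y., Shariff, R., Lattimore, T., and Szepesvári, C. Conservative bandits. *ICML*, 2016.

Yang, Y., et al. A reduction-based framework for conservative bandits and reinforcement learning. *ICLR*, 2022.

Zhang, Z., Jiang, Y., Zhou, Y., and Ji, X. Near-optimal regret bounds for multi-batch reinforcement learning. *NeurIPS*, 2022.

Zhou, Y., Sekhari, A., Song, Y., and Sun, W. Offline data enhanced on-policy policy gradient with provable guarantees. arXiv:2311.08384, 2023.

# Appendix

## 7 Proof for Theorem 1

### 7.1 Squared increments of a bounded process

**Lemma 1.** *Let $Y_i\in[0,b]$ be adapted, with $\mathbb E\sum_i(Y_i-\mathbb E[Y_{i+1}|\mathcal F_i])^+\le\eta$. For bounded stopping times $i_0\le i_1\le\dots\le i_n$,*

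$$\mathbb E\sum_j(Y_{i_{j+1}}-Y_{i_j})^2\le b^2+2b\eta.$$

*Proof.* Use $(Y'-Y)^2=Y'^2-Y^2-2Y(Y'-Y)$. The squares telescope to at most $b^2$. The sum $\sum_jY_{i_j}(Y_{i_{j+1}}-Y_{i_j})$ equals $\sum_iC_i(Y_{i+1}-Y_i)$ for $\mathcal F_i$-measurable weights $C_i\in[0,b]$. Its expectation is therefore at least $-b\eta$. □

### 7.2 Main proof for Theorem 1

The idea is to lower the returns slightly wherever the mean update adds probability, and to apply Eq. 2 in that environment.

Fix a round with batch size $n$, and condition on $\mathcal F_i$. Let $P$ and $P'$ be the trajectory laws of the current and next policies. Put $\bar P=\mathbb EP'$ and $X=J(\pi^{(i+1)})-J(\pi^{(i)})$.

For a function $\phi$ with $|\phi|\le0.1$, consider the environment with the same transitions and mean returns $\mu-\phi$. Let $\Lambda_\phi$ be its likelihood ratio against the original environment on the current batch. Past histories have the same null sets in both environments, so monotonicity gives

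$$\mathbb E\big[\Lambda_\phi\,\big(X-(P'-P)(\phi)\big)\big]\ge0 \tag{8}$$

almost surely. This holds simultaneously for all rational $\phi$, and hence for all $\phi$ by continuity. We may therefore let $\phi$ depend on $\mathcal F_i$.

Take $f=(\bar P-P)/(\bar P+P)$, with $0/0=0$. Put $\alpha=1/(10\sqrt n)$, $\phi=\alpha f$, $Y=(P'-P)(f)$ and $D=2d(\pi^{(i)},\bar\pi^{(i+1)})^2$. Then

$$\mathbb EY=D=(\bar P+P)(f^2),\qquad \mathbb EY^2\le2\,\mathbb E[P'(f^2)+P(f^2)]=2D.$$

The $\chi^2$-divergence for one episode is

$$\chi^2=P\left(\frac{\alpha^2f^2}{\mu(1-\mu)}\right)\le6\alpha^2\min\{1,D\}.$$

Since $n\chi^2\le1$, we have $\mathbb E(\Lambda_\phi-1)^2=(1+\chi^2)^n-1\le2n\chi^2\le0.12D$. Eq. 8 and Cauchy–Schwarz now give

$$\begin{aligned}
0&\le\mathbb EX-\alpha D+\sqrt{0.12D}\,\big(\sqrt{\mathbb EX^2}+\alpha\sqrt{2D}\big)\\
&\le\mathbb EX-\tfrac12\alpha D+\sqrt{0.12D\,\mathbb EX^2}\\
&\le\mathbb EX-\tfrac14\alpha D+0.12\,\mathbb EX^2/\alpha.
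\end{aligned}$$

Thus $D\le40\sqrt n\,\mathbb EX+48n\,\mathbb EX^2$. Because $\mathbb EX\ge0$,

$$\frac{d(\pi^{(i)},\bar\pi^{(i+1)})^2}{n}\le20\,\mathbb EX+24\,\mathbb EX^2. \tag{9}$$

Finally, take expectations and sum over rounds. The process $J(\pi^{(i)})-\frac14$ is a submartingale in $[0,\frac12]$. Its expected increments sum to at most $\frac12$, and by Lemma 1 its expected squared increments sum to at most $\frac14$. The total is at most $10+6\le17$. □

## 8 Proof for Theorem 2

Expectations of increments in this section are conditional on the past. We use $e^z\le1+z+z^2$ for $|z|\le1$, and $\log(1+z)\ge z-z^2$ for $|z|\le\frac12$.

### 8.1 Validity and monotonicity

This part holds in every environment and for every outcome of the test.

Step 2 and the assignments to $Z$, together with their accompanying assignments to $x$, only rewrite the deployed policy. Each of the at most $2K$ assignments lowers $Z$ pointwise by at most $\nu x_0\beta_k\le\nu\pi_1/(16K)$. Hence $Z\ge(\frac12-\frac98\nu)\pi_1\ge0$, and $Z$ is a multiple of a policy. Extend $J$ linearly to $Z$. Each assignment changes $J(Z)$ by at most $\nu x_0$, for a total of at most $\nu/8$.

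Every use of Eq. 6 starts from $p\in[\frac18,\frac38]$. We also have $S_x\ge x(1-x)(\beta_{k-1}+\beta_k)$. Together these give

$$|\hat g|\le8,\qquad\mathbb E\hat g^2\le16,\qquad|x(1-x)\hat u|\le1, \tag{10}$$

$$\mathbb E\big[(x(1-x)\hat u)^2\big]\le2\nu\,x(1-x)\,d(\beta_{k-1},\beta_k)^2. \tag{11}$$

Since $\lambda_k\le c$, Eq. 10 keeps $x$ in $(0,1)$ and $p$ in $(0,\frac12)$. By Eq. 7, each such step has $\mathbb E\Delta J=0$.

In the commit phase, $y$ stays in $(0,1)$. Put $b=J(\beta_{\rm out})-J(\pi_{\rm rest})$. Then

$$\mathbb E\Delta y=\alpha b\,y(1-y),\qquad\mathbb E(\Delta y)^2\le\alpha^2y(1-y), \tag{12}$$

so $\mathbb E\Delta J=\alpha b^2y(1-y)\ge0$. No other step changes the policy. This proves monotonicity.

The component is drawn before the episode, and $\mathcal A$ receives no episode from a move. Each episode it receives is therefore a fresh draw from the policy it requested, and its run has the correct law. If Algorithm 1 stalls, we complete that run with fictitious episodes to define $\beta_{\rm out}$.

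### 8.2 The test

By Hoeffding's inequality and a union bound, $\bar g_n$ is within $e_n$ of its mean for all $n$, except with probability $4e^{-\iota}$. On this event the test has stopped once $4e_n\le g$, which takes $\tilde O(g^{-2})$ episodes. It labels $G$ as the better policy and returns $g_0\in[g/2,g]$.

We condition on such an outcome from now on. Thus $\partial_pJ=g$ and $\nu\le g/32$.

### 8.3 The algorithm does not abort

Let $X=J(\pi)-J(\pi_1)$. From Eq. 4 and the bound on the change in $J(Z)$,

$$g\,|p-\tfrac14|\le|X|+\tfrac98\nu.$$

It therefore suffices to show that $|X|\le g/16$ throughout step 3.

During move $k$, put $u=\partial_xJ$. Since $D_{TV}\le d$, we have $|u|\le\nu r_k$. The increment is $\Delta X=\eta(u\hat g-g\hat u)$. It has mean zero, and Eq. 10 gives $|\Delta X|\le2\lambda_kg$. By Eqs. 10 and 11,

$$\mathbb E(\Delta X)^2\le\lambda_k^2\,x(1-x)\,\nu r_k^2\,(8\nu+4g^2)\le w_k\,\eta g,\qquad w_k=5\lambda_k\nu r_k^2. \tag{13}$$

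Because $\mathbb E\Delta x=\eta g$, this variance can be charged to the progress of $x$. Let $\Phi$ be the running sum of $w_k\Delta x$ over all uses of Eq. 6. The net increase of $x$ within a move is always less than 1. By the choice of $\lambda_k$ and $\sum_kr_k\le\ell$,

$$\Phi\le\sum_kw_k\le5cg^2/\iota.$$

Put $\theta=32\iota/g$. Then $4\theta^2\sum_kw_k\le20480c\,\iota\le\iota$.

For either sign, let $Y=\pm\theta\Delta X-4\theta^2\Delta\Phi$. Using $|\Delta x|\le2\lambda_k$ and $\lambda_k\le cg/\iota$, we get $|Y|\le66c\le1$. Moreover,

$$\mathbb EY=-4\theta^2w_k\eta g,\qquad\mathbb EY^2\le2\theta^2w_k\eta g+512\,\theta^4w_k^2\eta^2\le3\theta^2w_k\eta g.$$

The last step uses $512\,\theta^2w_k\eta\le128\,\iota\eta\le32cg$. Hence $\mathbb Ee^Y\le1$, and $\exp(\pm\theta X-4\theta^2\Phi)$ is a supermartingale that starts at 1.

By Ville's inequality, except with probability $2e^{-\iota}$, we have $\theta|X|\le\iota+4\theta^2\Phi\le2\iota$ at all times. This is $|X|\le g/16$.

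### 8.4 Duration of the moves and holds

Let $\varphi=\log\frac x{1-x}$ and $L'=\log(1/x_0)$. A move starts with $\varphi\ge-L'$ and has ended once $\varphi\ge L'$. Each step satisfies

$$\Delta\varphi=\log\big(1+\lambda_k(1-x)\hat g\big)-\log\big(1-\lambda_kx\hat g\big)\ge\lambda_k\hat g-64\lambda_k^2\ge\lambda_k(\hat g-g/4).$$

Put $n=\lceil4L'/(\lambda_kg)\rceil$. If the move is still running after $n$ steps, then $\sum\hat g<3ng/4$. By the Azuma–Hoeffding inequality, this has probability at most $e^{-ng^2/2048}\le e^{-\iota}$. Except with probability $Ke^{-\iota}$, all moves together therefore take

$$O\left(\frac{\iota L'}{g^2}\sum_k\Big(1+\frac{\nu\ell r_k}{g}\Big)\right)=\tilde O\left(\frac{KL}{g^2}+\frac{L\nu\ell^2}{g^3}\right) \tag{14}$$

episodes. In the holds, the wait for each sample exceeds $\lceil\iota/\nu\rceil$ with probability at most $e^{-\iota}$. They take $\tilde O(N/\nu)$ episodes in total, except with probability $Ne^{-\iota}$.

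### 8.5 The commit phase

The deployed policy has return $J(\beta_{\rm out})-(1-y)b$. This meets the claim if $b\le\epsilon$ or $y\ge1-\epsilon$. So assume $b>\epsilon$.

By Eq. 12, $\exp(-\epsilon y/\alpha)$ is a supermartingale. The probability that $y$ ever falls below $\nu/2$ is thus at most $\exp(-\epsilon\nu/(2\alpha))\le e^{-\iota}$.

While $y\ge\nu/2$, we have $|\Delta y|/y\le\alpha/y\le\epsilon/2$. Eq. 12 then gives

$$\mathbb E\,\Delta\log y\ge\alpha b(1-y)/2,\qquad\mathbb E[-\Delta\log(1-y)]\ge\alpha by.$$

So $\log\frac y{1-y}$ has drift at least $\alpha\epsilon/2$. It is at least $\log(\nu/2)$ on $[\nu/2,1-\epsilon)$, and at most $\log(2/\epsilon)$ up to and including the exit from this interval. From any point of the interval, the expected exit time is therefore at most

$$V=\frac{2}{\alpha\epsilon}\log\frac4{\nu\epsilon}.$$

Apply Markov's inequality to successive blocks of $\lceil2V\rceil$ episodes. Except with probability $e^{-\iota}$, the exit occurs within $O(\iota V)=\tilde O(1/(\nu\epsilon^2))\le\tilde O(N/\nu)$ episodes.

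The failure probabilities sum to at most $(N+K+8)e^{-\iota}\le\delta$. The total time is $\tilde O(N/\nu)$ plus Eq. 14, and substituting $\nu$ gives the theorem. □

## 9 Proof for Theorem 3

### 9.1 The environments

Put $q=10K/N$, $\alpha=\sqrt q/4$ and $M=10^8N^3$. The agent descends a deterministic binary tree and then enters a terminal state, which may display a message. We write $\pi(x)$ for the probability that $\pi$ reaches leaf $x$.

Leaves in the left half have return 0. The right half contains distinct leaves labelled $(k,z)$, for $k\le K$ and $z\le M$, so depth $O(\log N)$ suffices. An *ordinary* leaf in the right half has a Bernoulli$(\frac12)$ return and displays nothing.

An environment is specified by secrets $z_2,\dots,z_K\in\{1,\dots,M\}$ and bits $\omega_2,\dots,\omega_{K-1}$. Put $z_1=1$, $\omega_1=0$ and $x_k=(k,z_k)$. All leaves in the right half are ordinary except these:

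- For $k<K$, leaf $x_k$ has a Bernoulli$(\frac12-\alpha\omega_k)$ return. Independently, it displays $z_{k+1}$ with probability $q$.
- Leaf $x_K$ has return 1.

The base learner plays $x_k$ until it sees $z_{k+1}$, and outputs the last leaf it has learned. It needs $(K-1)/q\le N/10$ episodes in expectation, so it finds $x_K$ within $N$ episodes with probability at least $0.9$. Splitting the uniform policy on its first action gives $g\ge\frac14$ and $L=O(\log N)$. This proves (i).

### 9.2 Removing lucky guesses

For (ii), draw the secrets and bits independently and uniformly. Let $\sigma_1=1$, and let $\sigma_k$ be the first episode after $z_k$ is displayed. Define

$$w=\frac{4T}K,\qquad m=\frac{10^{-3}}{qw}=\frac{N}{40000\,T}.$$

In the *gated process*, $x_k$ behaves as an ordinary leaf before episode $\sigma_k$. We still evaluate policies by the true return $J$. In this process the finite $\sigma_k$ are strictly increasing, and $z_k$ is uniform given the history at any time $t<\sigma_k$. Therefore

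$$\mathbb E\sum_{t\le T}\ \sum_{k:\,t<\sigma_k}\pi_t(x_k)\le T/M. \tag{15}$$

The gated and real processes agree until some $x_k$ is played before $\sigma_k$. By Eq. 15, they can be coupled to agree through episode $T$, except with probability $10^{-3}$. We work in the gated process until the last step.

Let $E$ be the event that $\pi_t(x_k)\ge\frac12\min\{m,1\}$ for some $k$ and some $t\le T$ with $t<\sigma_k$. By Eq. 15, Markov's inequality and $T\le N^2$, we have $\Pr(E)\le10^{-3}$. Since $J(\pi_T)\ge\frac34$ requires $\pi_T(x_K)\ge\frac12$,

$$\Pr(\sigma_K\le T)\ge\tfrac23-0.002\ge0.66. \tag{16}$$

### 9.3 Many leaves receive substantial probability

For $2\le k\le K-1$, let $\rho_k$ be the first $t\ge\sigma_k$ with $\pi_t(x_k)\ge m$. Put

$$v_k=\min\{\rho_k,\ \sigma_k+\lfloor w\rfloor,\ T\}.$$

The *window* of stage $k$ consists of the episodes $\sigma_k\le t<v_k$. Whether an episode lies in the window is known before it is run. The window has at most $w$ episodes, each with $\pi_t(x_k)<m$. So the expected number of plays of $x_k$ in it is at most $mw$, and it displays $z_{k+1}$ with probability at most $qmw=10^{-3}$.

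Call stage $k$ *short* if $\sigma_{k+1}\le\min\{T,\sigma_k+w\}$. When $\sigma_K\le T$, fewer than $T/w=K/4$ stages are not short. At least $K-2-K/4\ge K/2$ stages are then short.

In a short stage, either $\rho_k\ge\sigma_{k+1}$ and the display occurs in the window, or $\rho_k=v_k<\sigma_{k+1}$. Define

$$F_k=\{\rho_k=v_k<\sigma_{k+1}\}\cap\{\pi_{\sigma_k-1}(x_k)\le m/2\}.$$

Given the first condition, the second holds outside $E$. With Eq. 16, this yields

$$\sum_k\Pr(F_k)\ge(0.33-0.001-0.001)K=0.328K. \tag{17}$$

In particular, some $F_k$ has positive probability. This forces $m\le1$, that is, $T\ge N/40000$.

### 9.4 Each such leaf causes a swing

On $F_k$, the probability of $x_k$ rises by at least $m/2$ between episodes $\sigma_k-1$ and $\rho_k$. These intervals overlap at most at their endpoints, because $\rho_k\le\sigma_{k+1}-1$. We show that the learner knows too little about $\omega_k$ to offset the rise.

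Fix all secrets and all bits except $\omega_k$. For $j\in\{0,1\}$, let $J_j$ be the return function when $\omega_k=j$. Let $Q_j$ be the corresponding law of the history up to the choice of $\pi_{v_k}$.

The two processes differ only in the returns of $x_k$ inside the window. Each such play contributes KL divergence at most $4\alpha^2=q/4$. The chain rule and Pinsker's inequality give

$$D_{KL}(Q_1\|Q_0)\le qmw/4,\qquad D_{TV}(Q_0,Q_1)\le0.012.$$

Put $\zeta_0=\alpha m/4$ and

$$A_j=F_k\cap\big\{|J_j(\pi_{\rho_k})-J_j(\pi_{\sigma_k-1})|\ge\zeta_0\big\}.$$

These events are determined by the stopped history. Since $J_0(\pi)-J_1(\pi)=\alpha\pi(x_k)$, the two changes in return differ by at least $2\zeta_0$ on $F_k$. Hence $A_0\cup A_1=F_k$, and

$$Q_0(A_0)+Q_1(A_1)\ge\max_jQ_j(F_k)-0.012.$$

Averaging over the environment, $F_k$ occurs together with a swing of size $\zeta_0$ in the true return with probability at least $\frac12(\Pr(F_k)-0.012)$. By Eq. 17,

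$$\mathbb E\min\{W_T(\zeta_0),K\}\ge0.158K.$$

Returning to the real process loses at most $0.001K$, and some environment attains at least the average. Finally, $\zeta_0\ge10^{-6}\sqrt{KN}/T$, so the theorem holds with $c_0=10^{-6}$. □

### 9.5 Proof for Corollary 1

Both claims are immediate if $T>N^2$. Otherwise Theorem 3 applies, and $T\ge c_0N$.

(a) Mark the first episode. Then repeatedly mark the next episode, up to $T$, at which the return differs by at least $\zeta/2$ from its value at the previous mark. The marks occur at starts of rounds and are stopping times.

A swing of size $\zeta$ from $t$ to $t'$ forces a mark in $(t,t']$. Lemma 1 with $b=\eta=1$ therefore gives $(\zeta/2)^2\,\mathbb EW_T(\zeta)\le3$. Thus $0.15K\zeta^2\le12$, which is $T=\Omega(K\sqrt N)$.

(b) A nondecreasing curve in $[0,1]$ has at most $1/\zeta$ swings. Hence $0.15K\le0.1K+1/\zeta$, which is $T=\Omega(K^{3/2}\sqrt N)$. □

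## 10 Proof for Theorem 4

Run the test of Algorithm 1 with confidence parameter $\delta/2$, obtaining $g_0\in[g/2,g]$. Let $j$ be the least nonnegative integer with $2^j\ge4K(j+1)$, and put

$$\xi=\frac{g_0}{128K(j+1)},\qquad\nu=\min\Big\{\frac{g_0}{32},\sqrt{N/K^3}\Big\}.$$

Continue running $\pi_1$ for $\tilde O(g^{-2}(1+\nu^2/\xi^2))$ episodes, to obtain $\tilde g$ with $|g/\tilde g-1|\le\min\{\frac14,\xi/\nu\}$. We choose logarithmic factors so that all estimates and waiting-time bounds in this proof hold together with probability $1-\delta$.

Use Eq. 4 with $Z=(\frac12-\nu)\pi_1$ fixed, and keep the hold phases of Algorithm 1. In each move, take $x$ through the values $0,2^{-j},2^{1-j},\dots,1$. Before each step, form an estimate $e\in[-\nu,\nu]$ of $\partial_xJ\,\Delta x$ with error at most $\xi$, as follows.

For the first step, $e=0$ suffices because $\nu2^{-j}\le\xi$. For later steps, $\Delta x=x\le\frac12$. Execute the slot by drawing one of its two components, and average

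$$R\Big(\mathbf 1_{\beta_k}-\frac x{1-x}\mathbf 1_{\beta_{k-1}}\Big)$$

with the policy held fixed. This variable has mean $x\,\partial_xJ$, absolute value at most 1 and second moment at most $\nu$. By Bernstein's inequality, $\tilde O(\nu/\xi^2+1/\xi)$ episodes suffice. Clipping the average to $[-\nu,\nu]$ does not increase its error.

Now change $x$, and simultaneously add $(3\xi-e)/\tilde g$ to $p$. If this would take $p$ outside $[\frac18,\frac38]$, stop updating instead. The step changes the return by

$$(\partial_xJ\,\Delta x-e)+(1-g/\tilde g)\,e+3\xi g/\tilde g\ \in\ [0,6\xi].$$

There are at most $K(j+1)$ steps, so their total gain is at most $g/16$. Hence $g|p-\frac14|\le g/16+\nu<g/8$, and the stopping rule is never triggered.

Once the slot holds $\beta_{\rm out}$, estimate $J(\beta_{\rm out})-J(\pi)$ to within $\epsilon/2$, using $\tilde O(1/(\nu\epsilon^2))$ episodes. Switch to $\beta_{\rm out}$ if the estimate is at least $\epsilon/2$, and otherwise keep $\pi$. In both cases the return does not decrease, and it ends at least $J(\beta_{\rm out})-\epsilon$.

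Since $N\ge\epsilon^{-2}$, the number of episodes is

$$\tilde O\big(N/\nu+g^{-4}(K^3\nu+K^2)\big).$$

By the choice of $\nu$ and $K\le N$, this is $\tilde O\big(g^{-4}(N+K^{3/2}\sqrt N)\big)$. □
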